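# A Short Proof of the FIR Structure of Skew Toeplitz $\mathcal H^\infty$ Controllers for IF, FI and FF Delay Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew Toeplitz design starts from an inner-outer factorization of the plant and ends with a controller formula that hides unstable pole-zero cancellations. For SISO delay plants of types IF, FF, and FI without dead time, Gümüşsoy and Özbay gave the factors in closed form and absorbed the cancellations in finite impulse response (FIR) blocks. We give a shorter proof, starting from the same controller formula. It uses no root asymptotics, residue computations or interpolation conditions. We also prove their test for finitely many unstable zeros, for rational delays, whenever the test polynomial has no root on the unit circle. In the remaining case that test is false, and we replace it by an exact one.

## 1. Introduction

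The $\mathcal H^\infty$ mixed sensitivity problem for infinite dimensional SISO plants with finitely many unstable poles is treated in (Foias et al., 1996). A compact formula for the optimal controller is due to Toker and Özbay (1995), and the dual case of finitely many unstable zeros to Gümüşsoy and Özbay (2004). For dead-time plants, Meinsma and Zwart (2000) showed that the controller can be built from rational blocks and an FIR block.

Gümüşsoy and Özbay (2006), cited below as [GÖ], extended this structure to ratios of quasi-polynomials. Their result has three parts:

1. a polynomial test for a delay system to have finitely many unstable zeros;
2. explicit inner and outer factors for the plants they call IF, FI and FF;
3. a form of the optimal controller with FIR blocks and no unstable cancellation.

The closest later treatment we know is (Gumussoy, 2012), which follows the same route. Both papers base the test on the theory of root chains (Bellman and Cooke, 1963). Both prove the FIR property by computing residues at simple zeros. They then partition the controller, type by type, at the zeros fixed by the interpolation conditions of the design.

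Two observations remove most of this work. First, the factorization needs to know that a certain function is outer. This takes more than absence of zeros, as $e^{-s}$ shows, but once proved it also gives the test. A lower bound for an outer function passes from the imaginary axis to the half plane, so no root has to be located. Second, the numerator of the controller has only finitely many unstable zeros. Every cancellation, whatever its origin, is therefore removed by dividing by one polynomial.

We use no lemma of [GÖ]. The tools for the three parts are the canonical factorization in $\mathcal H^\infty$, which [GÖ] also invokes, and Cauchy's theorem. The test as printed in [GÖ] needs corrections, which are explained in Section 2.1.

## 2. Preliminary Definitions and Results

Let $\mathbb C_+$ be the open right half plane. A zero is *unstable* if $\operatorname{Re}s\ge0$. Imaginary zeros are excluded in [GÖ], but may occur here.

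A function in $\mathcal H^\infty$ is *inner* if it has modulus one almost everywhere on the imaginary axis. An analytic, zero-free function $O$ on $\mathbb C_+$ is *outer* if $\log|O|$ is the Poisson integral of its boundary values. It follows from this definition that:

- quotients of outer functions are outer;
- an outer function is determined, up to a unimodular constant, by its modulus on the axis;
- a constant upper or lower bound for $|O|$ on the axis holds throughout $\mathbb C_+$.

**Canonical factorization** (Hoffman, 1962, Chapters 5 and 8). *If $0\ne f\in\mathcal H^\infty$ extends analytically across the imaginary axis, then $f=e^{-as}BO$, where $a\ge0$, $B$ is the Blaschke product of the zeros of $f$ in $\mathbb C_+$, and $O\in\mathcal H^\infty$ is outer.*

The skew Toeplitz method takes a plant in the form

$$P=\frac{m_nN_o}{m_d},\qquad m_n \text{ inner},\quad m_d\text{ rational inner},\quad N_o\text{ outer}. \tag{1}$$

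For rational weights $W_1,W_2$, it minimizes over stabilizing controllers $C$ the cost

$$\left\|\begin{bmatrix}W_1(1+PC)^{-1}\\ W_2PC(1+PC)^{-1}\end{bmatrix}\right\|_\infty .$$

The optimal controller it delivers (Toker and Özbay, 1995) has the form

$$C=\frac{U\,m_d\,N_o^{-1}}{1+V m_n},\qquad U,V\text{ real rational},\quad U\not\equiv0,\quad 1+Vm_n\not\equiv0. \tag{2}$$

In the notation of that paper, $U=E_\gamma F_\gamma L$ and $V=F_\gamma L$ at the optimal level $\gamma$. We leave aside the trivial controller $C=0$. In the dual case it is $1/P$ that has the form (1), and the inverse of the optimal controller has the form (2) (Gümüşsoy and Özbay, 2004). Like [GÖ], we take these formulas as the starting point. Our proof applies to every controller of the form (2).

**Definition 2.1.** A *quasi-polynomial* is a function

$$q(s)=\sum_{i=1}^n q_i(s)e^{-h_is},\qquad 0\le h_1<\dots<h_n,$$

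with nonzero real polynomials $q_i$. Put $\deg q=\max_i\deg q_i$ and $\ell_q=h_n$. We call $q$ *normalized* if $h_1=0$. Its *conjugate* is $\bar q(s)=e^{-\ell_qs}q(-s)$. Following [GÖ], $q$ is an *$F$-system* if it has finitely many unstable zeros, and an *$I$-system* if $\bar q$ is an $F$-system.

If $q$ is normalized, then so is $\bar q$, with the same degree and the same largest delay. Also $|\bar q|=|q|$ on the axis, because the coefficients are real.

Taking out the smallest delays, we can write every plant of [GÖ] as

$$P=e^{-hs}\,\frac RT,\qquad h\ge0,\quad R,T\text{ normalized quasi-polynomials}. \tag{3}$$

As in [GÖ], the zeros and poles of $P$ are understood to be the zeros of $R$ and $T$. There, $R$ and $T$ are also divided by a stable polynomial, which changes no unstable zero. The plant is of type **IF**, **FI** or **FF** according to the types of $R$ and $T$, in that order.

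### 2.1 Systems with Finitely Many Unstable Zeros

If $q$ has finitely many zeros $z_k$ in $\mathbb C_+$, listed with multiplicity, put

$$M_q(s)=\prod_k\frac{s-z_k}{s+\overline{z_k}}.$$

This function is real rational and inner, and it tends to $1$ at infinity.

The first lemma is a standard consequence of the canonical factorization. For related factorizations of pseudorational systems see (Kashima, 2005).

**Lemma 2.1.** *Let $q$ be normalized, with finitely many zeros in $\mathbb C_+$, and let $d\ge\deg q$ be an integer. Then $q/((s+1)^dM_q)$ is outer.*

*Proof.* The canonical factorization of $q/(s+1)^d$ shows that this function equals $e^{-as}O$, with $a\ge0$ and $O$ bounded and outer. As $s\to+\infty$ on the real axis, the function is asymptotic to $q_1(s)/s^d$, which does not decay exponentially. Hence $a=0$. $\square$

Now let $q$ be normalized with rational delays, and choose a positive integer $N$ such that all $Nh_i$ are integers. Let $a_i$ be the coefficient of $s^{\deg q}$ in $q_i$. The *test polynomial* of $q$ is

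$$\varphi_q(z)=\sum_{i=1}^n a_iz^{Nh_i}\not\equiv0 .$$

**Lemma 2.2.** *Let $q$ be normalized with rational delays.*

*(i) If $\varphi_q$ has no root in $|z|\le1$, then $q$ is an $F$-system.*

*(ii) If $q$ has finitely many zeros in $\mathbb C_+$, then $\varphi_q$ has no root in $|z|<1$.*

*Proof.* Put $f=q/(s+1)^{\deg q}$. Since $|e^{-h_is}|\le1$ for $\operatorname{Re}s\ge0$,

$$f(s)-\varphi_q(e^{-s/N})\to0\qquad\text{as }|s|\to\infty,\ \operatorname{Re}s\ge0. \tag{4}$$

(i) Here $|\varphi_q|$ is bounded away from zero on the closed disc. By (4), the unstable zeros of the entire function $q$ lie in a bounded set, so they are finite in number.

(ii) Suppose first that $q$ has no zero on the axis and $\varphi_q$ has none on the unit circle. By (4) and continuity, $|f|\ge\delta>0$ on the axis. By Lemma 2.1, $f/M_q$ is outer, so $|f/M_q|\ge\delta$ on $\mathbb C_+$. Fix $s\in\mathbb C_+$, evaluate this bound at $s+2\pi jNk$, and let the integer $k$ tend to infinity. Then (4) gives

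$$|\varphi_q(e^{-s/N})|\ge\delta .$$

Thus $|\varphi_q(z)|\ge\delta$ for $0<|z|<1$, and by continuity also for $z=0$.

In general, apply this to $q(s+\varepsilon)$, whose test polynomial is $\varphi_q(e^{-\varepsilon/N}z)$. Both extra conditions hold for all small $\varepsilon>0$. So $\varphi_q$ has no root in $|z|<e^{-\varepsilon/N}$, and we let $\varepsilon\to0$. $\square$

**Corollary 2.1.** *Let $q$ be normalized with rational delays, and suppose that $\varphi_q$ has no root of modulus one. Then:*

- *$q$ is an $F$-system if and only if all roots of $\varphi_q$ have modulus greater than one;*
- *$q$ is an $I$-system if and only if all roots of $\varphi_q$ have modulus less than one and $\deg\varphi_q=N\ell_q$.*

*Proof.* Apply Lemma 2.2 to $q$ and to $\bar q$, noting that $\varphi_{\bar q}(z)=\pm z^{N\ell_q}\varphi_q(1/z)$. $\square$

Applied to $R$ and $T$, this gives the type of the plant and tells whether it has finitely many unstable zeros or poles.

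**Remarks.**

1. The three classical cases have been treated together. A retarded system has constant $\varphi_q$, so it is an $F$-system. An advanced system has $\varphi_q(0)=0$, so it is not. For a neutral system, $\varphi_q/\varphi_q(0)$ is the polynomial in [GÖ, Lemma 2.1]. (For the usual classification, "max" in [GÖ, Definition 2.1] should read "min".)

2. The condition on the unit circle cannot be dropped. In [GÖ] it is said to follow from the absence of imaginary zeros. However,
$$q(s)=(s+2)+(s+1)e^{-s} \tag{5}$$
has no unstable zero at all, since $|s+2|>|s+1|$ for $\operatorname{Re}s\ge0$, while $\varphi_q=1+z$. So the "only if" part of [GÖ, Lemma 2.1] fails here. Such examples are known (Partington and Bonnet, 2004), and (Gumussoy, 2012) excludes them by assumption. Section 5 decides this case too.

3. The degree condition in Corollary 2.1 is also needed. The advanced system $q=1+s^2e^{-s}+se^{-2s}$ has $\varphi_q=\varphi_{\bar q}=z$. It is therefore not an $I$-system, contrary to [GÖ, Corollary 2.2].

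### 2.2 FIR Part of a Delay System

The splitting in the next lemma is that of [GÖ]. The principle that entire functions of this kind are distributed delays is older; see (Kamen et al., 1986) and (Glüsing-Lüerßen, 1997). Entireness is also noted in (Gumussoy, 2012), where the Paley–Wiener theorem and a residue computation follow. Cauchy's theorem is enough, and it covers all multiplicities.

**Lemma 2.3.** *Let $G=\sum_iG_ie^{-h_is}$ be a finite sum with $G_i$ real rational and $0\le h_i\le\ell$. Suppose that $G$ has no pole in a set $S\subset\mathbb C$ symmetric about the real axis. Let $F_i$ be the sum of the principal parts of $G_i$ at its poles in $S$, and put*

$$\mathcal F=\sum_iF_ie^{-h_is},\qquad H=\sum_i(G_i-F_i)e^{-h_is}.$$

*Then $G=H+\mathcal F$, the coefficients of $H$ have no pole in $S$, and $\mathcal F$ is an FIR filter with real impulse response supported in $[0,\ell]$.*

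*Proof.* Only the last claim needs proof. The function $\mathcal F=G-H$ has no pole in $S$, and by definition it has none outside $S$. So it is entire. Let $\Gamma$ be a circle enclosing the poles of all the $F_i$. Each $F_i$ is real rational and strictly proper, with impulse response $\frac1{2\pi j}\oint_\Gamma F_i(s)e^{st}\,ds$ for $t>0$. For $t>\ell$ the impulse response of $\mathcal F$ is therefore

$$\sum_i\frac1{2\pi j}\oint_\Gamma F_i(s)e^{s(t-h_i)}\,ds=\frac1{2\pi j}\oint_\Gamma\mathcal F(s)e^{st}\,ds=0.\qquad\square$$

## 3. Main Results

Put $R_*=R$ for an FF plant and $R_*=\bar R$ for an IF plant. In both cases,

$$R_*\text{ is a normalized }F\text{-system},\qquad |R_*|=|R|\text{ on the axis},\qquad \ell_{R_*}=\ell_R. \tag{6}$$

**Theorem 3.1.** *Let $P$ be a plant of the form (3).*

*(a) If $P$ is IF or FF, then it has the form (1), with*

$$m_n=e^{-hs}M_{R_*}\frac R{R_*},\qquad m_d=M_T,\qquad N_o=\frac{R_*}{M_{R_*}}\,\frac{M_T}{T}. \tag{7}$$

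*Moreover, $N_o\in\mathcal H^\infty$ whenever $P$ is bounded on the imaginary axis.*

*(b) For such a plant, every controller of the form (2), and in particular the skew Toeplitz optimal controller, can be written as*

$$C=\frac{H_1+\mathcal F_1}{H_2+\mathcal F_2}. \tag{8}$$

*Here $H_1,H_2$ are finite sums of delayed stable, proper, real rational functions, and $\mathcal F_1,\mathcal F_2$ are FIR filters supported in $[0,\ell_T]$ and $[0,h+\ell_R]$ respectively. The numerator and denominator of (8) have no common unstable zero.*

*(c) If $P$ is FI and $h=0$, then (a) and (b) hold for $1/P$ and $1/C$, with $R$ and $T$ exchanged. Thus $P$ has the dual factorization, and the optimal controller of the dual design is the reciprocal of an expression (8).*

The condition $h=0$ is also imposed on FI plants in [GÖ, Section 3.1.2]. Under it, $1/P=T/R$ is an IF plant, so (c) follows from (a) and (b).

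### 3.1 Factorization of the Plant

*Proof of (a).* Clearly $P=m_nN_o/m_d$, and $m_d$ is rational and inner. Let $d$ be the largest of the degrees of $R$, $R_*$ and $T$. By Lemma 2.1, the functions

$$O_R=\frac{R_*}{(s+1)^dM_{R_*}},\qquad O_T=\frac{T}{(s+1)^dM_T}$$

are outer. Hence so is $N_o=O_R/O_T$.

By (6), $O_R$ has the same modulus on the axis as $f=e^{-hs}R/(s+1)^d\in\mathcal H^\infty$. It is therefore the outer factor of $f$, and $m_n=f/O_R$ is inner.

Finally, $|N_o|=|P|$ on the axis, and a bound there extends to $\mathbb C_+$. $\square$

By (4), $P$ is bounded on the axis in the setting intended in [GÖ], where $\deg R\le\deg T$, there are no imaginary poles, and $\varphi_T$ has no root of modulus one.

### 3.2 Structure of the Optimal Controller

*Proof of (b).* Substitute (7) into (2) and clear the denominators of the rational factors:

$$C=\frac{UM_{R_*}T}{R_*+VM_{R_*}e^{-hs}R}=\frac xy,\qquad x=aT,\quad y=bR_*+c\,e^{-hs}R .$$

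Here $a,b,c$ are real polynomials, and $x,y\not\equiv0$.

Since $T$ is an $F$-system, $x$ has finitely many unstable zeros. Let $p$ be the monic polynomial whose roots are the common unstable zeros of $x$ and $y$, each taken with the smaller of its two multiplicities. It is real, because $x$ and $y$ are. Put

$$X=\frac{x}{p\,(s+1)^k},\qquad Y=\frac{y}{p\,(s+1)^k},\qquad k=\max(\deg x,\deg y)-\deg p .$$

The integer $k$ may be negative. Then $C=X/Y$, and in $\operatorname{Re}s\ge0$ the functions $X$ and $Y$ have no pole and no common zero. Their rational coefficients are proper by the choice of $k$. Their delays are at most $\ell_T$ and $h+\ell_R$ respectively.

Apply Lemma 2.3 to $X$ and to $Y$, with $S=\{\operatorname{Re}s\ge0\}$. This gives $X=H_1+\mathcal F_1$ and $Y=H_2+\mathcal F_2$ with the stated properties. $\square$

The numerator and denominator given in [GÖ] are $X$ and $Y$ multiplied by a common rational factor. In (8) all four blocks are stable, the FIR blocks being realized as convolutions over finite intervals. No unstable cancellation remains, either inside a block or between numerator and denominator.

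## 4. Example

The plant studied in [GÖ] has $h=0$ and

$$R=s+3+2(s-1)e^{-0.4s},\qquad T=s^2+se^{-0.2s}+5e^{-0.5s}.$$

With $N=10$ we get $\varphi_T=1$ and $\varphi_R=1+2z^4$. The second polynomial has degree $N\ell_R=4$, and its roots have modulus $2^{-1/4}$. By Corollary 2.1 the plant is IF. Its factors are given by (7), with

$$R_*=-2(s+1)+(3-s)e^{-0.4s}.$$

For any weights to which the design method applies, the optimal controller has the form (8), with FIR blocks supported in $[0,0.5]$ and $[0,0.4]$. This conclusion requires neither the optimal cost nor any zero of $R$ or $T$.

## 5. Concluding Remarks

The proof of Theorem 3.1 does not need rational delays, and it uses $R_*$ only through (6). It therefore also covers the products $R=R_FR_I$ of a normalized $F$-system and a normalized $I$-system discussed at the end of [GÖ]: take $R_*=R_F\bar R_I$. The dual case is the same.

We close with the case in which the printed test fails. Nothing above depends on it. The remedy is to test the roots at large frequencies instead of in the limit. The argument is a variant of the root chain analysis of (Bonnet et al., 2011) and (Nguyen and Bonnet, 2015), who locate such chains by asymptotic expansion.

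**Proposition 5.1.** *Let $q$ be normalized with rational delays, and put $Q(s,z)=\sum_iq_i(s)z^{Nh_i}$. Then $q$ is an $F$-system if and only if, for all sufficiently large $\omega>0$, every root of $Q(j\omega,\cdot)$ has modulus greater than one.*

*Proof.* In any half strip $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\le\Omega$, we have $q/q_1\to1$ at infinity, so $q$ has finitely many zeros there. By symmetry, only the zeros in $D=\{\operatorname{Im}s>\Omega\}$ matter.

Expand the roots of $Q(s,\cdot)$ in convergent Puiseux series at $s=\infty$ (Ahlfors, 1979, Chapter 8). For large $\Omega$ this gives, on $D$,

$$Q(s,z)=q_1(s)\prod_\zeta\Big(1-\frac z{\zeta(s)}\Big),\qquad \zeta(s)=s^\alpha u(s^{-1/\nu}).$$

For each root $\zeta$, the exponent $\alpha$ is rational, $\nu$ is a positive integer, and $u$ is analytic near $0$ with $u(0)\ne0$. The corresponding factor of $q(s)=Q(s,e^{-s/N})$ is $1-e^{-g}$, where $g=s/N+\log\zeta$. Since $g'\to1/N$ at infinity, we may enlarge $\Omega$ so that $\operatorname{Re}g'\ge1/(2N)$ and $q_1\neq0$ on $D$.

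For each $\omega>\Omega$, the increasing function $\sigma\mapsto\operatorname{Re}g(\sigma+j\omega)$ has exactly one zero $\sigma(\omega)$. Since $\operatorname{Re}g(j\omega)=\log|\zeta(j\omega)|$,

$$\sigma(\omega)<0\iff|\zeta(j\omega)|>1 .$$

All zeros of $1-e^{-g}$ lie on the curve $\sigma(\omega)+j\omega$. Along it, implicit differentiation gives

$$\frac{d}{d\omega}\operatorname{Im}g=\frac{|g'|^2}{\operatorname{Re}g'}\ge\frac1{2N},$$

so the curve carries zeros with arbitrarily large $\omega$.

Finally, $\log|\zeta(j\omega)|$ is the sum of $\alpha\log\omega$ and a convergent real power series in $\omega^{-1/\nu}$. It is therefore either positive for all large $\omega$ or nonpositive for all large $\omega$. In the first case the unstable zeros of the factor lie in a half strip, so they are finite in number. In the second case there are infinitely many. $\square$

For instance, $(s+1)+(s+2)e^{-s}$ is not an $F$-system, although it has the same test polynomial as (5). No test based on $\varphi_q$ alone can therefore decide every case.

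## References

Ahlfors, L. V. (1979). *Complex Analysis*, 3rd ed. McGraw-Hill.

Bellman, R. and K. L. Cooke (1963). *Differential-Difference Equations*. Academic Press.

Bonnet, C., A. R. Fioravanti and J. R. Partington (2011). Stability of neutral systems with commensurate delays and poles asymptotic to the imaginary axis. *SIAM J. Control Optim.* 49, 498–516.

Foias, C., H. Özbay and A. Tannenbaum (1996). *Robust Control of Infinite Dimensional Systems: Frequency Domain Methods*. LNCIS 209, Springer.

Glüsing-Lüerßen, H. (1997). A behavioral approach to delay-differential systems. *SIAM J. Control Optim.* 35, 480–499.

Gumussoy, S. (2012). Coprime inner/outer factorization of SISO time-delay systems and FIR structure of their optimal H-infinity controllers. *Int. J. Robust Nonlinear Control* 22. arXiv:2003.10044.

Gümüşsoy, S. and H. Özbay (2004). On the mixed sensitivity minimization for systems with infinitely many unstable modes. *Systems Control Lett.* 53, 211–216.

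[GÖ] Gümüşsoy, S. and H. Özbay (2006). Remarks on $\mathcal H^\infty$ controller design for SISO plants with time delays. *IFAC Symposium on Robust Control Design*. arXiv:2003.01701.

Hoffman, K. (1962). *Banach Spaces of Analytic Functions*. Prentice-Hall.

Kamen, E. W., P. P. Khargonekar and A. Tannenbaum (1986). Proper stable Bezout factorizations and feedback control of linear time-delay systems. *Int. J. Control* 43, 837–857.

Kashima, K. (2005). *General solution to standard $\mathcal H^\infty$ control problems for infinite-dimensional systems*. Ph.D. thesis, Kyoto University.

Meinsma, G. and H. Zwart (2000). On $\mathcal H_\infty$ control for dead-time systems. *IEEE Trans. Automat. Control* 45, 272–285.

Nguyen, L. H. V. and C. Bonnet (2015). $H_\infty$-stability analysis of various classes of neutral systems with commensurate delays and with chains of poles approaching the imaginary axis. Conference paper, HAL hal-02307251.

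Partington, J. R. and C. Bonnet (2004). $H_\infty$ and BIBO stabilization of delay systems of neutral type. *Systems Control Lett.* 52, 283–288.

Toker, O. and H. Özbay (1995). $\mathcal H^\infty$ optimal and suboptimal controllers for infinite dimensional SISO plants. *IEEE Trans. Automat. Control* 40, 751–755.
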